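\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sparse matrix martingales and adaptive random graphs]{On the Optimal Leading Term in Freedman's Inequality for Matrices with Sparse Increments, and the Laplacian of Adaptive Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

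\begin{abstract}
This paper studies random matrices and graphs that are built a few entries at a time, each step depending arbitrarily on the past. The matrix Freedman inequality bounds the norm of such an $n\times n$ martingale with the leading term $\sigma\sqrt{2\log n}$, where $\sigma^2$ bounds the matrix variance. We prove that, when each increment occupies a bounded number of rows, this term can be replaced by the optimal $(2+\eps)\sigma$, uniformly in time. The remaining error is $O_\eps(v\log^{9/2}n+R\log n)$, where $v^2$ bounds the total variance of one entry and $R$ bounds one increment. This is a martingale counterpart of the Bandeira--van Handel inequality, whose exact form we show to fail for martingales. We then consider any process that adds edges one at a time and gives each pair a total conditional probability at most $n^{-a}$, for a fixed $a>0$. For $\tau$ above a constant, its $\tau$-regularized Laplacian stays, with high probability, within $(\sqrt2+\eps)/\sqrt\tau$ of the matrix formed from these probabilities and the observed degrees, however large or uneven the degrees are. For $\tau\ge C\log^{10}n$ the same holds for every process that does not repeat an edge.
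\end{abstract}

\maketitle

\section{introduction}

In the inhomogeneous Erd\H{o}s--R\'enyi model, which goes back to \cite{ER}, two vertices $i<j$ of $[n]=\{1,\dots,n\}$ are joined when $U_{ij}<p_{ij}$. The variables $U_{ij}$ are independent and uniform on $[0,1]$, and the numbers $p_{ij}$ are fixed in advance. In many random graphs they are not. An algorithm may decide which pair to test after seeing the earlier answers, and a growing network may favor or avoid vertices according to its current shape. We call such graphs \emph{adaptive}. If $A_t$ is the adjacency matrix after $t$ steps and $\F_t$ is the information then available, the role of the expected adjacency matrix is played by the \emph{compensator}
\[
\bar A_t=\sum_{s\le t}\E[A_s-A_{s-1}\mid\F_{s-1}].
\]
Our subject is the spectral norm of $A_t-\bar A_t$, and the corresponding deviation of the normalized Laplacian $\cL(A)=I-D^{-1/2}AD^{-1/2}$, where $D$ is the diagonal matrix of degrees.

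For independent entries there are precise answers. Let $X$ be symmetric with independent centered Gaussian entries, each of variance at most $v^2$, and let the variances in each row sum to at most $\sigma^2$. Bandeira and van Handel \cite{BvH} proved that
\begin{equation}\label{eq:bvh}
\E\|X\|\le(2+\eps)\sigma+C(\eps)\,v\sqrt{\log n}.
\end{equation}
The dimension appears only next to the size of one entry, and the constant $2$ is that of the semicircle law. For sparse graphs see \cite{FO}, \cite{BBK}, \cite{LvHY}, and for general sums of independent matrices see \cite{BBvH}, \cite{BrvH}. Van Werde and Sanders \cite{VS} obtained sharp leading terms for certain dependent summands, among them those driven by a mixing Markov chain.

The Laplacian of a sparse graph concentrates only after regularization, which replaces $A$ by $A_\tau=A+\frac\tau n\bar1\bar1^\top$ and hence $D$ by $D_\tau=D+\tau I$. With $d=n\max p_{ij}$, Le, Levina and Vershynin \cite{LLV} showed that $\|\cL(A_\tau)-\cL(\E A_\tau)\|$ is of order at most $\tau^{-1/2}(1+d/\tau)^{5/2}$. Chen, Hu and Li \cite{CHL} lowered the exponent $5/2$ to $1/2$. They pass through the matrix
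\begin{equation}\label{eq:N}
\cN=I-D_\tau^{-1/2}(\E A_\tau)D_\tau^{-1/2},
\end{equation}
and take from \cite{LLV} a bound of order $(\sqrt d+\sqrt\tau)/\tau$ on $\|\cL(A_\tau)-\cN\|$, which carries the noise of the edges. Following Lugosi, Mendelson and Zhivotovskiy \cite{LMZ}, they also give bounds that hold simultaneously along the homogeneous Erd\H{o}s--R\'enyi process.

This raises the question whether concentration holds uniformly along an arbitrary process. The arguments just cited use the law of the graph at a fixed time, which is rarely accessible for an adaptive graph. The general tool that remains is the following. It was introduced in order to study adjacency and Laplacian matrices.

\begin{theorem}[Oliveira \cite{Ol}, Tropp \cite{Tr}]\label{thm:freedman}
Let $X_t=Z_1+\dots+Z_t$ be a martingale of symmetric $n\times n$ matrices with $\|Z_t\|\le R$. Put $V_t=\sum_{s\le t}\E[Z_s^2\mid\F_{s-1}]$ and $\ell=\log(n/\delta)$. For any $\sigma>0$, with probability at least $1-2\delta$,
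\[
\|X_t\|\le\sigma\sqrt{2\ell}+R\ell\qquad\text{for all $t$ with }\|V_t\|\le\sigma^2 .
\]
\end{theorem}

Here the logarithm multiplies $\sigma$, as it does in the continuous-time version \cite{BGM}. For a graph with degrees of order $d$ this gives $\sqrt{d\log n}$ in place of $2\sqrt d$, and it gives nothing when $d\ll\log n$.

In Section 2, our main result Theorem \ref{thm:main} removes this loss whenever each step changes a bounded number of rows. The leading term becomes $(2+\eps)\sigma$, and logarithms multiply only the size of single entries. We assume no independence or mixing, and the pattern of variances may itself be chosen adaptively. Proposition \ref{prop:lower} shows that adaptivity does have a cost: the term $v\sqrt{\log n}$ in \eqref{eq:bvh} is too small for martingales. We obtain $v\log^{9/2}n$ and do not determine the best power.

The proof follows the matrix martingale defined by $dG=G\,dX\,G$. Its inverse is positive definite, and is close to $I-X+\sum_sZ_s^2$ as long as the entries of $G$ stay close to those of $I$. The idea of making a resolvent evolve as a martingale comes from the method of characteristics for independent entries, see von Soosten and Warzel \cite{vSW} and the Bernoulli flow of Henheik and Knowles \cite{HK}. Our trace potential is in the spirit of the barrier method of Batson, Spielman and Srivastava \cite{BSS}. Two further ingredients deal with adaptivity. Doob's inequality, applied to each coordinate of a column of $G$, limits the variance that can be aimed at one entry of $G$. An exact cancellation in the potential (Lemma \ref{lem:potential}) controls $\|G\|$, although different rows may be filled at unrelated times.

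In Section 3 we return to graphs. Theorem \ref{thm:graph} bounds the adaptive version of $\|\cL(A_\tau)-\cN\|$ by $(\sqrt2+\eps)/\sqrt\tau$, uniformly in time and with no dependence on the degrees. It requires $\tau\ge C$ when the entries of $\bar A_t$ are at most $n^{-a}$, and $\tau\ge C\log^{10}n$ for an arbitrary simple graph process. Theorem \ref{thm:one} deduces that $\|\cL(A_\tau)\|$ stays near $1$ when the two ends of each new edge are drawn independently from a well-spread distribution that may depend on the past.

Our notation is as follows. We write $\|\cdot\|$ for the spectral norm of a matrix and the Euclidean norm of a vector, $\preceq$ for the positive semidefinite order, $e_i$ for the coordinate vectors and $\bar1$ for the all-ones vector. The principal submatrix of $M$ on a set $S$ is $M_S$. Throughout, $n\ge2$, $\eps\in(0,1)$, $\delta\in(0,1/2]$ and $\ell=\log(n/\delta)>1$. Constants $C$ may change from line to line, and depend only on $\eps$ and on the parameters $r,a,q$ when these are present in the statement.

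\section{main result}

\subsection{A Freedman inequality with optimal leading term for sparse increments}

Let $(Z_t)_{t\ge1}$ be real symmetric $n\times n$ matrices adapted to a filtration $(\F_t)_{t\ge0}$. We call the sequence \emph{$(r,R)$-sparse} if each $Z_t$ has at most $r$ nonzero rows and $\|Z_t\|\le R$. The position of these rows may be random, and $Z_t$ need not be centered. Put $P_t=\E[Z_t\mid\F_{t-1}]$ and
\[
X_t=\sum_{s\le t}(Z_s-P_s),\qquad D_t=\sum_{s\le t}Z_s^2,\qquad
v_t^2=\max_{i,j}\sum_{s\le t}\E[(Z_s)_{ij}^2\mid\F_{s-1}].
\]
If each $Z_t$ is the adjacency matrix of one edge, then $X_t=A_t-\bar A_t$, the matrix $D_t$ is the degree matrix, and $v_t^2$ is the largest entry of $\bar A_t$. For $R,v>0$ define
\[
\beta=R+\frac{R\ell}{\log\bigl(1+R/(v\ell^{7/2})\bigr)} .
\]
Since $x/(1+x)\le\log(1+x)\le x$, we have
\begin{equation}\label{eq:beta}
\max\{R,v\ell^{9/2}\}\le\beta\le2R\ell+v\ell^{9/2}.
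\end{equation}

\begin{theorem}\label{thm:main}
There is $C=C(\eps,r)$ such that the following holds for every $(r,R)$-sparse sequence, every $v>0$ and every $z\ge C\beta$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\pm X_t\preceq(1+\eps)zI+\frac{D_t}{z}\qquad\text{for all $t$ with }\|D_t\|\le z^2,\ v_t\le v .
\end{equation}
Consequently, for any $\sigma>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:norm}
\|X_t\|\le(2+\eps)\sigma+3C\beta\qquad\text{for all $t$ with }\|D_t\|\le\sigma^2,\ v_t\le v .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:beta}
A Wigner matrix of signs, revealed one entry at a time, shows that the constant $2$ is optimal. If $v\le Rn^{-a}$ for some $a>0$ and $\ell\le q\log n$, then $\beta\le C(a,q)R$. In that case \eqref{eq:norm} contains no logarithm at all, which is what allows bounded degrees in Section 3.
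\end{remark}

We prepare the proof with three deterministic lemmas. A \emph{state} is an expression $\bG=G+\zeta G_1+\zeta^2G_2$ with symmetric coefficients and $G\succ0$. We also write $G_0=G$. States are multiplied and inverted modulo $\zeta^3$. Writing $\bG^{-1}=H-\zeta W+\zeta^2J$, we have
\begin{equation}\label{eq:relations}
H=G^{-1},\qquad G_1=GWG,\qquad G_2=GWGWG-GJG .
\end{equation}
The state is \emph{$\eta$-flat} if all entries of $G-I$, $G_1-I$ and $G_2$ are at most $\eta$ in absolute value.

Let $Z$ be symmetric and supported on $S\times S$, with $|S|\le r$. We study the update
\[
\bG'=\bG+\bG Z\bG,
\]
and mark the updated quantities with a prime. Put $\Gamma_b=(G_b)_S$ for $b=0,1,2$. We identify matrices supported on $S\times S$ with their restrictions to $S$.

\begin{lemma}\label{lem:update}
There is $\eta=\eta(\eps,r)\in(0,\frac1{4r}]$ with the following property. If $\bG$ is $\eta$-flat and $\|Z\|\le\eta$, then $\bG'$ is a $1$-flat state, $G'\preceq2G$, and
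\begin{gather*}
H'\preceq H-Z+(1+\tfrac\eps2)Z^2,\\
0\preceq W-W'\preceq(1+\tfrac\eps2)Z^2,\qquad \pm(J'-J)\preceq Z^2 .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\|\Gamma_0-I\|,\|\Gamma_1-I\|,\|\Gamma_2\|\le r\eta\le1/4$. Hence $\|G^{1/2}ZG^{1/2}\|\le\|Z\|\|\Gamma_0\|\le1/2$, which gives $0\prec G'\preceq2G$. Each entry of each coefficient changes by at most $12r\|Z\|$, so $\bG'$ is $1$-flat when $\eta$ is small.

Next, $(\bG')^{-1}=\bG^{-1}-Z(I+\bG_SZ)^{-1}$. Define the symmetric matrix
\[
T=Z(I+\Gamma_0Z)^{-1}=(I+Z\Gamma_0)^{-1}Z=Z-Z(\Gamma_0^{-1}+Z)^{-1}Z .
\]
Expanding in $\zeta$ gives
\begin{equation}\label{eq:update}
H'=H-T,\qquad W'=W-T\Gamma_1T,\qquad J'=J+T(\Gamma_2-\Gamma_1T\Gamma_1)T .
\end{equation}
Thus each of $H'-H+Z$, $W-W'$ and $J'-J$ has the form $ZNZ$ with $N$ symmetric. In the first two cases $\|N-I\|=O(r\eta)$, and in the third $\|N\|=O(r\eta)$. It suffices to take $\eta$ a small multiple of $\eps/r$.
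\end{proof}

We fix this $\eta$ and put $w=\eps^2/4$. All states that occur in the proof will satisfy
\begin{equation}\label{eq:WJ}
wI\preceq W\preceq I,\qquad\|J\|\le2 .
\end{equation}

\begin{lemma}\label{lem:columns}
Let $\bG$ be $1$-flat and satisfy \eqref{eq:WJ}, and let $\|G\|\le2K$ with $K\ge1$. Then for every $i$,
\[
\|Ge_i\|^2\le C,\quad(GWGWG)_{ii}\le C,\quad\|G_1e_i\|^2\le CK,\quad\|G_2e_i\|^2\le CK^3 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:relations}, $w\|Ge_i\|^2\le(G_1)_{ii}\le2$ and $(GWGWG)_{ii}\le1+2\|Ge_i\|^2$. Further, $\|G_1e_i\|^2\le\|G\|(GWGWG)_{ii}$ and $\|G_2e_i\|\le\|G\|(\|G_1e_i\|+2\|Ge_i\|)$.
\end{proof}

To control $\|G\|$ we use, for an integer $k\ge4$ and a number $0<\kappa\le w/2$, the potential
\[
\Phi=\tr M^k,\qquad M=G(W-\kappa I).
\]
The largest second-order term in its increment is cancelled by the decrease of $W$. The shift by $\kappa$ leaves a small negative term, which absorbs the others.

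\begin{lemma}\label{lem:potential}
There are $\eta_*\in(0,\eta]$ and $C_*\ge1$, depending only on $\eps$ and $r$, such that the following holds. If $\bG$ is $\eta$-flat and satisfies \eqref{eq:WJ}, $\|G\|\le\kappa^{-2}$ and $\|Z\|\le\eta_*$, then
\[
\Phi'-\Phi\le k\tr(ZM^kG)+(4C_*k/\kappa)^k\tr Z^2 .
\]
\end{lemma}

\begin{proof}
Let $\mu_\alpha>0$ be the eigenvalues of $G^{1/2}(W-\kappa I)G^{1/2}$, with orthonormal eigenvectors $\phi_\alpha$, and let $y_\alpha$ be the restriction of $G^{1/2}\phi_\alpha$ to $S$. For $b\ge0$,
\[
\Lambda_b:=(M^bG)_S=\sum_\alpha\mu_\alpha^b\,y_\alpha y_\alpha^\top .
\]
In particular $\Lambda_0=\Gamma_0$ and $0\preceq\Lambda_1=\Gamma_1-\kappa(G^2)_S\preceq\Gamma_1$. By Lemma \ref{lem:columns},
\[
(M^2G)_{ii}\le2(GWGWG)_{ii}+2\kappa^2\|G\|\|Ge_i\|^2\le C .
\]
With $\hat\mu_\alpha=\max\{\mu_\alpha,1\}$ it follows that
\begin{equation}\label{eq:second}
\sum_\alpha\hat\mu_\alpha^2\|y_\alpha\|^2\le\tr\Lambda_0+\tr\Lambda_2\le C_1=C_1(\eps,r).
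\end{equation}

\textbf{Expanding the increment.} In this step $\zeta$ is a small real number, and $\Lambda(\zeta)=\sum_{b\ge0}\zeta^b\Lambda_b$. By \eqref{eq:update} and the matrix determinant lemma,
\[
\frac{\det(H'-\zeta(W'-\kappa I))}{\det(H-\zeta(W-\kappa I))}=\det\bigl(I-T(I-\zeta\Gamma_1T)\Lambda(\zeta)\bigr).
\]
Divide by the value at $\zeta=0$, and use $I-T\Gamma_0=(I+Z\Gamma_0)^{-1}$ and $(I+Z\Gamma_0)T=Z$. This gives
\[
\frac{\det(I-\zeta M')}{\det(I-\zeta M)}=\det\Bigl(I-\sum_{b\ge1}\zeta^bE_b\Bigr),\qquad E_b=Z(\Lambda_b-\Gamma_1T\Lambda_{b-1}).
\]
Taking logarithms and comparing the coefficients of $\zeta^k$, we obtain
\begin{equation}\label{eq:expansion}
\frac{\Phi'-\Phi}{k}=\sum_{m=1}^k\frac1m\sum_{\substack{b_1+\dots+b_m=k\\ b_1,\dots,b_m\ge1}}\tr(E_{b_1}\cdots E_{b_m}).
\end{equation}

\textbf{The leading terms.} The compositions $(k)$, $(1,k-1)$ and $(k-1,1)$ contribute $\tr E_k+\tr(E_1E_{k-1})$. Since $(I-T\Gamma_0)Z=T$, we have
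\[
E_1Z=Z\Gamma_1T-\kappa Z(G^2)_SZ .
\]
The two occurrences of $\tr(Z\Gamma_1T\Lambda_{k-1})$ therefore cancel, and the contribution equals
\[
\tr(Z\Lambda_k)-\kappa\tr\bigl(Z(G^2)_SZ\Lambda_{k-1}\bigr)-\tr(E_1Z\Gamma_1T\Lambda_{k-2}).
\]
Here $(G^2)_S\succeq\Gamma_0^2\succeq I/4$, and $E_1Z\Gamma_1T=ZNZ$ with $\|N\|\le C$. So the contribution is at most
\begin{equation}\label{eq:leading}
\tr(ZM^kG)+\sum_\alpha\|Zy_\alpha\|^2\Bigl(C\mu_\alpha^{k-2}-\frac\kappa4\mu_\alpha^{k-1}\Bigr).
\end{equation}

\textbf{The remaining terms.} Write $E_b=\sum_\alpha B_{b,\alpha}y_\alpha y_\alpha^\top$ with $B_{b,\alpha}=\mu_\alpha^{b-1}(\mu_\alpha Z-Z\Gamma_1T)$. We have $Z\Gamma_1T=ZNZ$ with $\|N\|\le4$, and $\|Z\|\le1/4$. Hence for all vectors $f,g$,
\begin{equation}\label{eq:bilinear}
|f^\top B_{b,\alpha}g|\le2\hat\mu_\alpha^b\min\{\|Zf\|\|g\|,\|f\|\|Zg\|\}.
\end{equation}
For $m\ge2$, the trace in \eqref{eq:expansion} is the sum over $\alpha_1,\dots,\alpha_m$ of the products $\prod_{l=1}^m y_{\alpha_{l-1}}^\top B_{b_l,\alpha_l}y_{\alpha_l}$, where $\alpha_0=\alpha_m$. In such a product let $h$ be a position at which $\mu_{\alpha_h}$ is largest. Apply \eqref{eq:bilinear} with $Z$ acting on $y_{\alpha_h}$ in the two factors containing it, and use $\|Z\|\le\eta_*$ in the others. The absolute value of the product is then at most
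\[
2^m\eta_*^{m-2}\,\|Zy_{\alpha_h}\|^2\,\hat\mu_{\alpha_h}^{\,k_h}\prod_{l\ne h}\hat\mu_{\alpha_l}^2\|y_{\alpha_l}\|^2,\qquad k_h=k-\sum_{l\ne h}\min\{b_l,2\}\ge1 .
\]
Put $\nu_\alpha=\max\{\mu_\alpha,k\}$. By \eqref{eq:second},
\[
|\tr(E_{b_1}\cdots E_{b_m})|\le2^m\eta_*^{m-2}C_1^{m-1}\sum_{h=1}^m\sum_\alpha\|Zy_\alpha\|^2\nu_\alpha^{k_h}.
\]
For $m=2$ fewer than $k$ compositions remain, and they have $k_h=k-2$. For $m\ge3$ and fixed $h$, a composition is determined by its parts $b_l$ with $l\ne h$. The sum of $\nu_\alpha^{k_h}$ over compositions is thus at most
\[
\nu_\alpha^k\bigl(\nu_\alpha^{-1}+k\nu_\alpha^{-2}\bigr)^{m-1}\le2^{m-1}\nu_\alpha^{k-2}.
\]
If $\eta_*\le1/(8C_1)$, the sum over $m$ converges geometrically. Together with \eqref{eq:leading}, this gives for some $C_*\ge1$
\[
\frac{\Phi'-\Phi}{k}\le\tr(ZM^kG)+\sum_\alpha\|Zy_\alpha\|^2\Bigl(C_*k\nu_\alpha^{k-2}-\frac\kappa4\mu_\alpha^{k-1}\Bigr).
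\]
Let $K_0=4C_*k/\kappa\ge k$. The bracket is nonpositive if $\mu_\alpha\ge K_0$, and is at most $C_*kK_0^{k-2}$ otherwise. The lemma follows, because $\sum_\alpha\|Zy_\alpha\|^2=\tr(Z\Gamma_0Z)\le2\tr Z^2$ and $2C_*k^2\le K_0^2$.
\end{proof}

We also need two classical facts about right-continuous processes adapted to a filtration $(\cG_u)_{u\ge0}$. The first is the energy inequality \cite[Chapter VI]{DM}. The second is the scalar Freedman inequality \cite{Fr} in continuous time \cite[Appendix B]{SW}.

\begin{lemma}\label{lem:classical}
\emph{(i)} Let $\Sigma$ be an adapted increasing process with $\Sigma(0-)=0$. Suppose that $\E[\Sigma(\infty)-\Sigma(\rho-)\mid\cG_\rho]\le\gamma$ for all stopping times $\rho$. Then $\E[\Sigma(\infty)^m\mid\cG_0]\le m!\,\gamma^m$ for all $m\ge1$. In particular $\PP\{\Sigma(\infty)\ge2\gamma x\}\le2e^{-x}$.

\emph{(ii)} Let $Y$ be a martingale with jumps bounded by $R_0$ in absolute value and with predictable quadratic variation $\langle Y\rangle$. Then for $x,V>0$,
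\[
\PP\Bigl\{\sup_u|Y(u)-Y(0)|\ge x,\ \langle Y\rangle_\infty\le V\Bigr\}\le2\exp\Bigl(-\frac{x}{2R_0}\log\Bigl(1+\frac{R_0x}{V}\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound \eqref{eq:norm} follows from \eqref{eq:main} with $z=\max\{\sigma,C\beta\}$, so we prove \eqref{eq:main}.

\textbf{Normalizing.} Multiply $Z_t$ by the predictable indicator of the event $\{t\le t_0,\ \|D_{t-1}\|\le z^2,\ v_t\le v\}$, where $t_0\to\infty$ at the end. Then $v_t\le v$ and $\|D_t\|\le z^2+R^2$ at all times. Now divide $Z_t$, $R$ and $v$ by $(1+\eps)z$, and note that $(1+\eps)^{-2}\le1-3\eps/4$. We may thus assume that there are finitely many steps, that
\[
v_t\le v,\qquad D_t\preceq(1-\eps/2)I\qquad\text{for all }t,
\]
and that $\beta$ is smaller than any prescribed constant depending on $\eps$ and $r$. In particular $R\le\eta_*$. Since we can replace $Z_t$ by $-Z_t$, it suffices to prove that with probability at least $1-\delta/2$,
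\begin{equation}\label{eq:goal}
X_t\preceq I+(1+\eps/2)D_t\qquad\text{for all }t.
\end{equation}

\textbf{Passing to continuous time.} The matrices $P_t$ need not be sparse, so we subtract them continuously. Let $\xi_1,\xi_2,\dots$ be standard exponential variables, independent of each other and of $\F_\infty$. Put $u_t=\xi_1+\dots+\xi_t$, and let $t(u)=t$ for $u_{t-1}<u\le u_t$. Define
\begin{gather*}
\widetilde X(u)=\sum_{u_t\le u}Z_t-\int_0^uP_{t(u')}\,du',\qquad \widetilde D(u)=\sum_{u_t\le u}Z_t^2,\\
s_{xy}(u)=\sum_t\bigl|[0,u]\cap(u_{t-1},u_t]\bigr|\ \E[(Z_t)_{xy}^2\mid\F_{t-1}].
\end{gather*}
Let $(\cG_u)$ be the filtration that observes the arrival times and reveals $\F_t$ at time $u_t$. Then $\widetilde X$ is a martingale, and $s_{xy}$ is the predictable quadratic variation of its $(x,y)$ entry.

Suppose that \eqref{eq:goal} fails at step $t$, as witnessed by a vector $f$. We have
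\[
f^\top\widetilde X(u_t)f=f^\top X_tf-\Xi,\qquad\Xi=\sum_{s\le t}(\xi_s-1)f^\top P_sf .
\]
Given $\F_\infty$, the variable $\Xi$ is centered and $\E\Xi^4\le9(\E\Xi^2)^2$. H\"older's inequality gives $\E\Xi^2/9\le(\E|\Xi|)^2\le4\,\PP\{\Xi\le0\}\,\E\Xi^2$, so $\Xi\le0$ with conditional probability at least $1/36$. It therefore suffices to prove that with probability at least $1-\delta/72$,
\begin{equation}\label{eq:goal2}
\widetilde X(u)\preceq I+(1+\eps/2)\widetilde D(u)\qquad\text{for all }u.
\end{equation}

\textbf{The flow.} Define a state $\bG(u)$ by
\[
\bG(0)=(1+\zeta)I,\qquad d\bG(u)=\bG(u-)\,d\widetilde X(u)\,\bG(u-).
\]
Initially $H=W=J=I$. At time $u_t$ the state is updated with $Z=Z_t$. Between these times $dH/du=P_{t(u)}$, while $W$ and $J$ are constant. Choose
\[
k=\lceil\ell\rceil+3,\qquad\kappa=\frac{w}{8e^{20}C_*k},\qquad K=\kappa^{-2}\le C\ell^2 .
\]
Let $\theta$ be the first time at which one of the following holds:
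\begin{enumerate}
\item[(a)] $s_{xy}\ge40v^2\ell$ for some $x,y$;
\item[(b)] $\|G\|\ge K$;
\item[(c)] some entry of $G-I$, $G_1-I$ or $G_2$ has absolute value at least $\eta$.
\end{enumerate}
From now on all processes are stopped at $\theta$.

Jumps preserve $G\succ0$ by Lemma \ref{lem:update}, and between jumps $H$ cannot become singular before (b) occurs. So the stopped flow is well defined. It is always $1$-flat, with $\|G\|\le2K$. Summing the inequalities of Lemma \ref{lem:update} and using $\widetilde D\preceq(1-\eps/2)I$, we find that \eqref{eq:WJ} holds at all times and that
\[
0\prec H\preceq I-\widetilde X+(1+\eps/2)\widetilde D .
\]
Hence \eqref{eq:goal2} holds on $\{\theta=\infty\}$. We bound the three ways of stopping separately.

\textbf{Bounding (a).} Given $\F_\infty$, the final value of the unstopped process $s_{xy}$ is a combination of the $\xi_t$ with nonnegative coefficients of sum at most $v^2$. Jensen's inequality gives $\E\exp(s_{xy}(\infty)/(2v^2))\le2$. So (a) occurs with probability at most $2n^2e^{-20\ell}$.

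\textbf{Bounding (b).} Between jumps $d\Phi/du=-k\tr(P_{t(u)}M^kG)$. With $K_0=4C_*k/\kappa$, Lemma \ref{lem:potential} therefore yields
\[
\Phi(u)\le n+k\int_0^u\tr\bigl((M^kG)(u'-)\,d\widetilde X(u')\bigr)+K_0^k\tr\widetilde D(u).
\]
The integrand is bounded, so the integral has mean zero, and $\E\Phi(\infty)\le2nK_0^k$. Moreover $\Phi\ge(w\|G\|/2)^k$ at all times, and $wK/2=e^{20}K_0$. By Markov's inequality, (b) occurs with probability at most $2ne^{-20\ell}$.

\textbf{Bounding (c).} We begin with an observation. Let $g$ be a vector martingale with $\|g(u)\|^2\le\gamma$ at all times, and let $\rho$ be a stopping time. Then
\begin{equation}\label{eq:doob}
\E\Bigl[\Bigl(\sum_x\sup_{u\ge\rho}g_x(u)^2\Bigr)^2\Bigm|\cG_\rho\Bigr]\le32\gamma^2 .
\end{equation}
Indeed, put $\Sigma(u)=\sum_x\sup_{\rho\le u'\le u}g_x(u')^2$, with $\Sigma(\rho-)=0$. For a stopping time $\rho'\ge\rho$ we have $\Sigma(\infty)-\Sigma(\rho'-)\le\sum_x\sup_{u\ge\rho'}g_x(u)^2$. By Doob's inequality in each coordinate, the right side has expectation at most $4\gamma$ given $\cG_{\rho'}$. Lemma \ref{lem:classical}(i), started at time $\rho$, gives \eqref{eq:doob}.

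Now fix $m\in\{0,1,2\}$ and $i,j$, and consider the bounded martingale $Y=(G_m)_{ij}$. When $Z$ is added, $Y$ jumps by $\sum_{b+c=m}(G_be_i)^\top Z(G_ce_j)$, which is at most $12rR$ in absolute value. As $Z$ has at most $r^2$ nonzero entries, the Cauchy--Schwarz inequality gives
\[
d\langle Y\rangle\le3r^2\sum_{b+c=m}\sum_{x,y}(G_b)_{xi}^2(G_c)_{yj}^2\,ds_{xy}.
\]
Each stopped $s_{xy}$ is at most $40v^2\ell$. So for every stopping time $\rho$,
\[
\langle Y\rangle_\infty-\langle Y\rangle_\rho\le Cv^2\ell\sum_{b+c=m}\Bigl(\sum_x\sup_{u\ge\rho}(G_b)_{xi}^2\Bigr)\Bigl(\sum_y\sup_{u\ge\rho}(G_c)_{yj}^2\Bigr).
\]
The columns of $G_0,G_1,G_2$ are martingales, and by Lemma \ref{lem:columns} their squared norms are at most $C$, $CK$, $CK^3$ respectively. Since $b+c\le2$, the Cauchy--Schwarz inequality and \eqref{eq:doob} give
\[
\E[\langle Y\rangle_\infty-\langle Y\rangle_\rho\mid\cG_\rho]\le Cv^2\ell K^3\le Cv^2\ell^7 .
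\]
The process $\langle Y\rangle$ is continuous. By Lemma \ref{lem:classical}(i) again, $\langle Y\rangle_\infty\le V:=Cv^2\ell^8$ except with probability $2e^{-20\ell}$.

Apply Lemma \ref{lem:classical}(ii) with $R_0=12rR$ and $x=\eta$. As $v\ell^{9/2}\le\beta$ is small, we have $R_0\eta/V\ge R/(v\ell^{7/2})$. By the definition of $\beta$,
\[
\frac{\eta}{2R_0}\log\Bigl(1+\frac{R_0\eta}{V}\Bigr)\ge\frac{\eta\ell}{24r\beta}\ge20\ell
\]
once $\beta$ is small enough. A union bound over $m,i,j$ shows that (c) occurs with probability at most $12n^2e^{-20\ell}$.

\textbf{Summary.} We obtain $\PP\{\theta<\infty\}\le16n^2e^{-20\ell}\le16e^{-18}\delta^2\le\delta/72$. This proves \eqref{eq:goal2} and the theorem.
\end{proof}

The first consequence is in the form of Theorem \ref{thm:freedman}, with the predictable variance $V_t=\sum_{s\le t}\E[Z_s^2\mid\F_{s-1}]$.

\begin{corollary}\label{cor:freedman}
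Let $(Z_t)$ be $(r,R)$-sparse and let $\sigma,v>0$. With probability at least $1-3\delta$,
\[
\|X_t\|\le(2+\eps)\sigma+C\bigl(v\ell^{9/2}+R\ell\bigr)\qquad\text{for all $t$ with }\|V_t\|\le\sigma^2,\ v_t\le v.
\]
\end{corollary}

\begin{proof}
The martingale $D_t-V_t$ has increments of norm at most $R^2$ and predictable variance at most $R^2V_t$. By Theorem \ref{thm:freedman}, with probability at least $1-2\delta$ we have $\|D_t\|\le(\sigma+R\sqrt\ell)^2$ whenever $\|V_t\|\le\sigma^2$. Now apply \eqref{eq:norm} and \eqref{eq:beta}.
\end{proof}

The second consequence concerns the transitions observed along one trajectory, for instance that of a controlled Markov chain under a policy which learns as it goes. No mixing is required.

\begin{corollary}\label{cor:chain}
Fix $a>0$ and $q\ge1$, and let $n$ be large in terms of $\eps,a,q$. Let $x_0,x_1,\dots$ be an adapted sequence in $[n]$ with $\PP\{x_t=j\mid\F_{t-1}\}\le n^{-a}$ for all $t,j$. Put $N_t=\sum_{s\le t}e_{x_{s-1}}e_{x_s}^\top$, and let $\bar N_t$ be its compensator. For any $d\ge1$, with probability at least $1-n^{-q}$,
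\[
\|N_t-\bar N_t\|\le(2+\eps)\sqrt d+C
\]
for all $t$ such that no state occurs more than $d$ times among $x_0,\dots,x_t$.
\end{corollary}

\begin{proof}
Let $Z_t$ be the adjacency matrix of the edge $\{x_{t-1},n+x_t\}$ on $2n$ vertices. At the times in question, $\|D_t\|\le d$ and $v_t^2\le v^2:=dn^{-a}$. Take $\delta=n^{-q}$. If $d\le n^{a/2}$, then $\beta\le C$ by Remark \ref{rem:beta}. Otherwise \eqref{eq:beta} gives $\beta/\sqrt d\le2\ell n^{-a/4}+\ell^{9/2}n^{-a/2}$, which tends to zero. In both cases apply \eqref{eq:norm} with $\eps/2$.
\end{proof}

\subsection{The error term for independent entries fails for martingales}

An adaptive strategy can discard unlucky blocks and combine lucky ones. This is enough to violate \eqref{eq:bvh}, even with larger constants and arbitrarily small increments.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that, for all large $n$ and all integers $N\ge1$, there is a centered $(2,N^{-1/2})$-sparse sequence of finite length $t_0$ with $\|D_{t_0}\|\le\log n$, $v_{t_0}\le1$ and
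\[
\PP\bigl\{\|X_{t_0}\|\ge c\sqrt{\log n\,\log\log n}\bigr\}\ge1-1/n .
\]
\end{proposition}

\begin{proof}
To \emph{reveal} a pair $i\ne j$ means to add $N$ independent uniform terms $\pm N^{-1/2}$ to the entries $(i,j)$ and $(j,i)$, one term at a time. A sum of $L$ independent signs is at least $g\sqrt L$ with probability at least $e^{-C_0g^2}$ whenever $1\le g\le\sqrt L/2$, where $C_0\ge1$ is an absolute constant. Put
\[
m_0=\lceil\sqrt{\log n}\rceil,\qquad h=\Bigl\lfloor\log_2\frac{\log n}{m_0}\Bigr\rfloor,\qquad g=\sqrt{\frac{\log n}{4C_0h}} .
\]
Start with $\lfloor n/m_0\rfloor$ disjoint blocks of $m_0$ vertices, and perform $h$ rounds. In a round with blocks of size $m$, group the blocks in twos, discarding one if their number is odd. In each group reveal the $m^2$ pairs between the two blocks. Keep their union if these entries sum to at least $gm$, and discard it otherwise. No pair is revealed twice, and each row contains at most $2^hm_0\le\log n$ revealed entries.

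The unions are kept independently, each with probability at least $\pi=e^{-C_0g^2}$, and $\pi^h=n^{-1/4}$. For large $n$ we have $\lfloor n/m_0\rfloor(\pi/5)^h\ge\sqrt n$. By Chernoff's inequality, with probability at least $1-1/n$ every round multiplies the number of blocks by at least $\pi/5$. Then some block survives all rounds.

For a block $B$ let $Q(B)=|B|^{-1}\sum_{i,j\in B}X_{ij}$. A kept union satisfies $Q(B\cup B')\ge\frac12(Q(B)+Q(B'))+g$. Hence $\|X_{t_0}\|\ge gh\ge c\sqrt{\log n\,\log\log n}$.
\end{proof}

\section{Uniform concentration for the Laplacian matrix of adaptive graphs}

In this section a \emph{graph process} starts from the empty graph on $[n]$ and, at each step, adds one edge between distinct vertices or does nothing. It is \emph{simple} if it never repeats an edge. We write $d_i(t)$ for the degrees and put
\[
A_{t,\tau}=A_t+\frac\tau n\bar1\bar1^\top,\qquad
\cN_t=I-(D_t+\tau I)^{-1/2}\Bigl(\bar A_t+\frac\tau n\bar1\bar1^\top\Bigr)(D_t+\tau I)^{-1/2}.
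\]
If the pairs of an inhomogeneous Erd\H{o}s--R\'enyi graph are tested in a fixed order, the final $\cN_t$ is the matrix $\cN$ of \eqref{eq:N}.

\subsection{A degree-free uniform bound for the regularized Laplacian matrix}

We first remove the restriction $\|D_t\|\le z^2$ from Theorem \ref{thm:main}. We use the familiar device of splitting a vertex into copies, carried out while the process runs.

\begin{lemma}\label{lem:split}
Suppose that each $Z_t$ has the form $x(e_ie_j^\top+e_je_i^\top)$ with $i\ne j$ and $|x|\le R$, so that $D_t$ is diagonal. Let $v>0$ and $z\ge C\beta$, and put $c_i(t)=\max\{1,\lceil(D_t)_{ii}/z^2\rceil\}$. With probability at least $1-\delta$,
\[
\pm X_t\preceq(1+\eps)z\diag(c_i(t))+\frac{D_t}z\qquad\text{for all $t$ with }v_t\le v .
\]
\end{lemma}

\begin{proof}
As before, we may assume that $v_t\le v$ at all times. Let $m=\lceil2n^2/\delta\rceil$. Since $\E\tr D_\infty\le n^2v^2\le n^2z^2$, Markov's inequality shows that, with probability at least $1-\delta/2$, no $c_i(t)$ ever exceeds $m$.

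Define $\widehat Z_t$ on the index set $[n]\times[m]$ as the image of $Z_t$ under the predictable injection $i\mapsto(i,c_i(t-1))$. Put $\widehat Z_t=0$ if some $c_i(t-1)>m$. This sequence is $(2,R)$-sparse and has $\widehat v_t\le v$. The matrix $\widehat D_t$ is diagonal with entries at most $\widehat z^{\,2}:=z^2+R^2$, and $\widehat z\le(1+\eps/3)z$ if $C$ is large. We have $\log(2nm/\delta)\le4\ell$, so the new value of $\beta$ is at most $4^{9/2}$ times the old one. Theorem \ref{thm:main}, applied with $\eps/3$, $\delta/2$ and $\widehat z$, gives $\pm\widehat X_t\preceq(1+\eps)zI+\widehat D_t/z$ for all $t$, with probability at least $1-\delta/2$.

Given $t$ and $f\in\mathbb R^n$, let $\widehat f(i,c)=f_i$ for $c\le c_i(t)$, and $\widehat f(i,c)=0$ otherwise. If no $c_i(t)$ exceeds $m$, then
\[
\widehat f^{\,\top}\widehat X_t\widehat f=f^\top X_tf,\qquad\widehat f^{\,\top}\widehat D_t\widehat f=f^\top D_tf,\qquad\|\widehat f\|^2=\sum_ic_i(t)f_i^2 .
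\]
The lemma follows.
\end{proof}

\begin{theorem}\label{thm:graph}
Fix $a>0$ and $q\ge1$. Consider a graph process, a number $\tau$ and a set of times $\mathcal T$ in one of the following two cases:
\begin{enumerate}
\item[(i)] $\tau\ge C$, and $\mathcal T=\{t:\max_{i,j}(\bar A_t)_{ij}\le n^{-a}\}$;
\item[(ii)] the process is simple, $\tau\ge C\log^{10}n$, and $\mathcal T$ contains all times.
\end{enumerate}
Let $B_t=\{i:d_i(t)\le\tau\}$. With probability at least $1-n^{-q}$,
\begin{equation}\label{eq:graph}
\sup_{t\in\mathcal T}\|\cL(A_{t,\tau})-\cN_t\|\le\frac{\sqrt2+\eps}{\sqrt\tau},\qquad
\sup_{t\in\mathcal T}\|(A_t-\bar A_t)_{B_t}\|\le(2+\eps)\sqrt\tau .
\end{equation}
\end{theorem}

\begin{remark}
The bounds correspond to the two regularizations in \cite{LLV}: adding $\tau$ to every degree, and deleting the vertices of high degree. Take $G(n,p)$ with $np=\sqrt n$ and $\tau$ slightly above $np$. This example shows that the constant $2$ and the order $\tau^{-1/2}$ are optimal, and that $\sqrt2$ cannot be replaced by a number below $1$. We do not decide whether it can be replaced by $1$. Note that $\cN_t$ is normalized by the observed degrees. The second term in the decomposition of \cite{CHL}, which replaces them by expected degrees, is not estimated here.
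\end{remark}

\begin{remark}
Suppose that an algorithm tests the pairs of $G(n,p)$ one by one, each at most once, choosing the next pair from the earlier answers. Then $\bar A_t=pQ_t$, where $Q_t$ is the adjacency matrix of the tested pairs. If $p\le n^{-a}$, case (i) applies at all times. The edges found thus approximate $pQ_t$ in the sense of \eqref{eq:graph}, whatever the strategy, and $\tau$ may be a constant.
\end{remark}

\begin{proof}
Take $Z_t=A_t-A_{t-1}$, $R=1$ and $\delta=n^{-q}/3$. In case (i) let $v^2=n^{-a}$. Then $\beta\le C$ by Remark \ref{rem:beta}.

In case (ii), $(1-(A_t)_{ij})\exp((\bar A_t)_{ij})$ is a nonnegative supermartingale, since $(1-p)e^p\le1$. The entry $(\bar A_t)_{ij}$ grows by at most $1$ in a step, and stops growing once the edge is present. By the maximal inequality, it exceeds $3\ell+1$ with probability at most $e^{-3\ell}$. So with probability at least $1-\delta$ we have $v_t^2\le v^2:=4\ell$ at all times. For this $v$, \eqref{eq:beta} gives $\beta\le4\ell^5$.

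In both cases Lemma \ref{lem:split} applies, with $\eps/2$, to $z=\sqrt{2\tau}$ and to $z=\sqrt\tau$. For the first choice, the inequality $c_i(t)\le1+d_i(t)/z^2$ gives
\[
\pm(A_t-\bar A_t)\preceq\Bigl(1+\frac\eps2\Bigr)\Bigl(zI+\frac{2D_t}z\Bigr)=\Bigl(1+\frac\eps2\Bigr)\sqrt{\frac2\tau}\,(D_t+\tau I).
\]
Multiplying by $(D_t+\tau I)^{-1/2}$ on both sides proves the first bound. For the second choice, $c_i(t)=1$ and $d_i(t)/z\le\sqrt\tau$ on $B_t$, which proves the second bound.
\end{proof}

\subsection{The norm of the regularized Laplacian matrix stays near 1}

For the homogeneous Erd\H{o}s--R\'enyi process above a polylogarithmic expected degree, \cite{CHL} shows that the norm of the unregularized Laplacian is uniformly close to $1$. With regularization, a statement of this kind holds from the first step, and it survives any sufficiently spread preference among the vertices, even one that reacts to the graph.

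\begin{theorem}\label{thm:one}
Fix $a>0$ and $q\ge1$. At step $t$, draw two vertices independently from an $\F_{t-1}$-measurable probability vector $\pi_t$, and add an edge between them if they differ. If $\tau\ge C$, then with probability at least $1-n^{-q}$,
\[
1\le\|\cL(A_{t,\tau})\|\le1+\frac{\sqrt2+\eps}{\sqrt\tau}
\]
for all $t$ such that $2\max_i\sum_{s\le t}\pi_s(i)^2\le n^{-a}$.
\end{theorem}

\begin{proof}
The matrix $\cL(A_{t,\tau})$ is positive semidefinite, has a zero eigenvalue, and has trace at least $n-1$. This gives the lower bound.

For the upper bound, note that
\[
\bar A_t=2\sum_{s\le t}\pi_s\pi_s^\top-2\diag\Bigl(\sum_{s\le t}\pi_s(i)^2\Bigr).
\]
At the times in question $\bar A_t\succeq-I$, so $\cN_t\preceq(1+1/\tau)I$. By the Cauchy--Schwarz inequality, all entries of $\bar A_t$ are at most $n^{-a}$. Apply Theorem \ref{thm:graph}(i) with $\eps/2$, and take $C$ so large that $1/\tau\le\eps/(2\sqrt\tau)$.
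\end{proof}

\end{document}
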